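# On active sets of SQP and linearly constrained Lagrangian methods attracted to critical multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract** Attraction of Newton-type methods to critical Lagrange multipliers is usually carried over to inequality constraints by assuming that the active sets of the subproblems eventually stop changing. We ask what these sets actually do. We study full-step sequential quadratic programming (SQP) and linearly constrained Lagrangian methods, assuming 2-regularity, a second-order condition transversal to the critical direction, and linear dependence of the relevant weakly active gradients on the strongly active ones. Attraction is proved with no assumption on the active sets, which turn out to be governed by a linear complementarity recursion. If the constant term of this recursion avoids finitely many hyperplanes, the active sets stabilize when there is one weakly active constraint, and they cannot cycle with any period from two to six. Both statements are sharp. With two weakly active constraints, SQP can have uncountably many aperiodic histories. Period seven, together with primal-dual convergence, occurs for an open set of starting points in a problem satisfying the Mangasarian–Fromovitz condition, and survives small perturbations that preserve the first-order data at the solution. On a model problem, stabilized and BFGS versions of SQP cycle as well, and for BFGS one weakly active constraint can prevent stabilization.

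**Keywords** Degenerate constraints · Critical multiplier · Active set · SQP · Linearly constrained Lagrangian method · BFGS

**Mathematics Subject Classification** 90C30 · 90C33 · 90C55 · 65K05

## 1 Introduction

We deal with the problem

$$\text{minimize } f(x)\quad\text{subject to } G(x)\le 0, \tag{1}$$

where $f:\mathbf R^n\to\mathbf R$ and $G:\mathbf R^n\to\mathbf R^m$ are infinitely differentiable. Let $L(x,\mu)=f(x)+\langle\mu,G(x)\rangle$. The multipliers associated with a stationary point $\bar x$ are the solutions $\mu$ of

$$\frac{\partial L}{\partial x}(\bar x,\mu)=0,\qquad 0\le\mu\perp -G(\bar x)\ge0. \tag{2}$$

Throughout, $\bar x=0$. When the multiplier is not unique, slow convergence of Newton-type methods is tied to the following notion from [7, 8].

**Definition 1** Let $I$ be a set of indices of constraints active at $\bar x$. A multiplier $\bar\mu$ vanishing outside $I$ is *critical* with respect to $I$ if some $\xi\in\ker G_I'(\bar x)\setminus\{0\}$ satisfies $\frac{\partial^2L}{\partial x^2}(\bar x,\bar\mu)\xi\in\operatorname{im}(G_I'(\bar x))^{\mathrm T}$.

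Izmailov and Solodov [8] gave evidence that such multipliers attract linearly constrained Lagrangian (LCL) methods, as well as quasi-Newton and stabilized SQP. Their theory concerns equality constraints. In [8, Sect. 5], inequalities are reduced to equalities by supposing that the active set of the subproblem is eventually constant. This is automatic under strict complementarity at the limit. In other cases it is supported by experiments, and by the heuristic that a changing active set should spoil dual convergence.

Actual attraction was later proved by Izmailov and Uskov [9] for fully quadratic equality-constrained problems. Izmailov, Kurennoy and Solodov [6], extending work of Griewank [5], proved it for perturbed Newton methods for smooth equations. There are versions for constrained and piecewise smooth equations, including reformulations of complementarity problems [3, 4]. To our knowledge, none of them describes switching between the active sets of SQP or LCL subproblems. Convergence of SQP without stabilization is known at regular solutions [1, 11], where the multiplier is unique and second-order sufficiency holds. The techniques of [2] address a different question, namely which constraints are active at $\bar x$.

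So what do the active sets of the subproblems do while the iterates converge to a critical multiplier? We answer this for full-step SQP and LCL under assumptions (A1)–(A3) of Sect. 4.

- Attraction takes place whether or not the active sets stabilize (Theorem 2).
- The rescaled multipliers of the weakly active constraints asymptotically obey recursion (9) below. It involves a positive definite matrix $S$ and a vector $c$ built from third derivatives (Theorem 3). Every such pair $(S,c)$ occurs.
- If $c$ avoids finitely many hyperplanes, one weakly active constraint cannot prevent stabilization, and periods $2,\dots,6$ are impossible in any dimension (Theorem 4).
- Period seven occurs, with primal-dual convergence, for open sets of starting points and of problems with prescribed first-order data (Corollary 1). Thus the heuristic above can fail in a stable way.

Section 2 describes the methods. Section 3 treats a model problem for which the recursion is exact, and Sect. 4 contains the general analysis. Section 5 examines stabilized and quasi-Newton SQP on the model problem.

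We shall need the following form of Robinson's implicit function theorem [16, Theorem 2.1 and Corollary 2.2].

**Theorem 1** *Let $\Psi(p,z)$ be continuously differentiable, let $\mathcal N$ be the normal cone mapping of a closed convex set, and let $0\in\Psi(\bar p,\bar z)+\mathcal N(\bar z)$. Suppose that*

$$r\in\Psi(\bar p,\bar z)+\frac{\partial\Psi}{\partial z}(\bar p,\bar z)(z-\bar z)+\mathcal N(z)$$

*has a unique solution for each $r$, Lipschitz continuous in $r$. Then, for $p$ near $\bar p$, the inclusion $0\in\Psi(p,z)+\mathcal N(z)$ has exactly one solution in a fixed neighbourhood of $\bar z$, and this solution is Lipschitz continuous in $p$.*

## 2 Perturbed SQP framework

Given $x^k$ and a multiplier estimate $\lambda^k$, an iteration computes $x^{k+1}=x^k+s^k$ and $\mu^{k+1}$ from

$$\frac{\partial L}{\partial x}(x^k,\mu^{k+1})+\frac{\partial^2L}{\partial x^2}(x^k,\lambda^k)s^k+\theta(x^k,\lambda^k,s^k)=0, \tag{3}$$

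$$0\le\mu^{k+1}\perp u^{k+1}\ge0,\qquad u^{k+1}=-G(x^k)-G'(x^k)s^k. \tag{4}$$

The active sets are $I_k=\{i\mid u_i^k=0\}$. They *stabilize* if $I_k$ is constant for large $k$. Basic SQP has $\theta=0$ and $\lambda^k=\mu^k$.

### 2.1 Linearly constrained Lagrangian methods

Fix a penalty parameter $\gamma\ge0$. The LCL method [10, 15], in the form used in [8, Sect. 5], computes a stationary point of

$$\begin{aligned}&\text{minimize } f(x)+\langle\lambda^k,G(x)+u\rangle+\tfrac\gamma2\|G(x)+u\|^2\\ &\text{subject to } G(x^k)+G'(x^k)(x-x^k)+u=0,\quad u\ge0.\end{aligned}$$

The multiplier of the equality constraint is $\lambda^{k+1}-\lambda^k$, and that of the bounds is $\mu^{k+1}$. Put $d(x,s)=G(x+s)-G(x)-G'(x)s$. Stationarity in $u$ gives $\lambda^{k+1}=\mu^{k+1}-\gamma d(x^k,s^k)$. The other optimality conditions then become (3), (4) with

$$\theta(x,\lambda,s)=\frac{\partial L}{\partial x}(x+s,\lambda)-\frac{\partial L}{\partial x}(x,\lambda)-\frac{\partial^2L}{\partial x^2}(x,\lambda)s+\gamma(G'(x+s)-G'(x))^{\mathrm T}d(x,s). \tag{5}$$

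### 2.2 Quasi-Newton and stabilized SQP

In BFGS SQP, $\theta=0$ and the Hessian in (3) is replaced by a symmetric matrix $W_k$, updated by

$$W_{k+1}=W_k-\frac{W_ks^k(W_ks^k)^{\mathrm T}}{\langle W_ks^k,s^k\rangle}+\frac{r^k(r^k)^{\mathrm T}}{\langle r^k,s^k\rangle},\qquad r^k=\frac{\partial L}{\partial x}(x^{k+1},\mu^{k+1})-\frac{\partial L}{\partial x}(x^k,\mu^{k+1}). \tag{6}$$

Powell's damping [14] changes this update only when $\langle r^k,s^k\rangle<0.2\langle W_ks^k,s^k\rangle$.

Stabilized SQP [17] differs from basic SQP in that, for some $\rho_k>0$,

$$u^{k+1}=-G(x^k)-G'(x^k)s^k+\rho_k(\mu^{k+1}-\mu^k). \tag{7}$$

## 3 Basic SQP for a model problem

Let $S$ be a symmetric positive definite $l\times l$ matrix, $c\in\mathbf R^l$, and $J=\{1,\dots,l\}$. In the variables $x=(\tau,y)\in\mathbf R\times\mathbf R^l$, consider

$$\begin{aligned}&\text{minimize } \tfrac12\langle S^{-1}y,y\rangle-\tfrac12\tau^2\\ &\text{subject to } G_0(x)=\tfrac12\tau^2\le0,\qquad G_j(x)=\tau y_j+c_j\tau^3\le0,\quad j\in J.\end{aligned} \tag{8}$$

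The unique solution is $0$, and $\bar\mu=(1,0)$ is critical with respect to $\{0\}$. We associate with (8) the recursion

$$0\le\nu^{k+1}\perp\sigma^{k+1}\ge0,\qquad \sigma^{k+1}=c+S(\nu^{k+1}-3\nu^k+2\nu^{k-1}), \tag{9}$$

and the sets $A_k=\{j\in J\mid\sigma_j^k=0\}$. Since $S$ is positive definite, (9) defines a continuous piecewise affine map $\Phi:(\nu^{k-1},\nu^k)\mapsto(\nu^k,\nu^{k+1})$.

In fact, $\nu^{k+1}$ is the projection of $\nu^k+2(\nu^k-\nu^{k-1})-S^{-1}c$ onto $\mathbf R^l_+$ in the metric of $S$. This resembles the Paoli–Schatzman scheme [13] for a particle subject to gravity and inelastic impacts, except that the velocity is doubled at each step.

We use the scaling

$$x^k=(\tau_k,\tau_k^2Y^k),\qquad\mu^k=(1+\tau_kh_k,\tau_k\nu^k). \tag{10}$$

**Proposition 1** *Let $\{\nu^k\}_{k\ge-1}$ be a bounded solution of (9). Start SQP for (8) from (10), with $h_0=1$, $Y^0=-2S(\nu^0-\nu^{-1})$ and $\tau_0>0$ small. Then all subproblems are strictly convex and have unique primal-dual solutions. The iterates have the form (10) with $\tau_k=2^{-k}\tau_0$, they converge to $(0,\bar\mu)$, and $I_k=\{0\}\cup A_k$ for $k\ge1$.*

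*Proof* The equality $u_0^{k+1}=0$ means that $\tau_{k+1}=\tau_k/2$. Given this, write $u_J^{k+1}=\tau_k^3\sigma^{k+1}/2$. For bounded scaled variables, (3) and the definition of $u_J^{k+1}$ read

$$h_{k+1}=h_k+O(\tau_k),\qquad Y^{k+1}=-2S(\nu^{k+1}-\nu^k),\qquad\sigma^{k+1}=c+Y^k-\tfrac12Y^{k+1}. \tag{11}$$

Eliminating $Y$ gives (9), so the stated sequence satisfies (3), (4), with $h_k=1+O(\tau_0)$. The Hessian of the Lagrangian is

$$\begin{pmatrix}\tau_kh_k+O(\tau_k^2)&\tau_k(\nu^k)^{\mathrm T}\\ \tau_k\nu^k&S^{-1}\end{pmatrix},$$

which is positive definite for small $\tau_0$. Finally, $G'(x^k)$ is nonsingular, so the multiplier of the subproblem is unique. □

*Example 1 (aperiodic histories)* Let $l=2$, $c=(1,1)$, $S_{11}=S_{22}=1$ and $S_{12}=-6/7$. Take **any** sequence $n_0,n_1,\ldots\in\{3,4\}$. We construct a bounded solution of (9) made of consecutive blocks. In block $b$, a single constraint is active for $n_b$ steps, and then neither is active for one step. The two constraints take turns.

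For $n\in\{3,4\}$, the map $\varepsilon\mapsto\big(n-\frac7{12}(2-\varepsilon)\big)/(2^n-1)$ is a contraction of $[1/6,1/3]$ into itself. By nested intervals, there are $\varepsilon_b\in[1/6,1/3]$ such that

$$n_b-\varepsilon_b(2^{n_b}-1)=\tfrac7{12}(2-\varepsilon_{b+1})\quad\text{for all } b.$$

At step $i=1,\dots,n$ of block $b$, where $n=n_b$, let the active component of $\nu$ be $a_i=i-\varepsilon_b(2^i-1)$. Let all other entries in the block be zero. We have $a_n\in[35/36,77/72]$, so $a_1,\dots,a_n>0$ by concavity. The last nonzero value in the preceding block is $a'=\frac7{12}(2-\varepsilon_b)$; for $b=0$ this defines $\nu^{-1}$, with $\nu^0=0$.

List first the constraint whose turn it is. Then (9) gives

$$\sigma=\begin{cases}(0,\ 1-\frac67a_1+2a'),& i=1,\\ (0,\ \frac{13}7),&2\le i\le n,\\ (-a_{n+1},\ 1+\frac67(1+a_{n+1})),&i=n+1,\end{cases}$$

where $a_{n+1}=1-n+2a_n-\varepsilon_b\in(-2,0)$ is given by the same formula as $a_i$. All entries not displayed as zero are positive, as required. By Proposition 1, each of these uncountably many histories belongs to a convergent SQP sequence.

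For cycling from an open set of starting points we need stability.

**Definition 2** A periodic solution $(\bar\nu^k,\bar\sigma^k)$ of (9), with active sets $\bar A_k$, is an *attracting cycle* if $\bar\nu^k+\bar\sigma^k>0$ for all $k$ and every solution of

$$\delta_j^k=0\quad(j\notin\bar A_k),\qquad\big(S(\delta^k-3\delta^{k-1}+2\delta^{k-2})\big)_j=0\quad(j\in\bar A_k) \tag{12}$$

tends to zero.

**Lemma 1** *For an attracting cycle there is a periodic sequence of compact neighbourhoods $U_k$ of $(\bar\nu^{k-1},\bar\nu^k)$ with the following properties. The map $\Phi$ sends $U_k$ into $\operatorname{int}U_{k+1}$, and on $U_k$ the solution of (9) is strictly complementary with active set $\bar A_{k+1}$. These properties persist if a sufficiently small error is added to $c$ at each step. Moreover, all pairs near $(S,c)$ have an attracting cycle with the same active sets.*

*Proof* By strict complementarity, $\Phi$ is affine near each point of the cycle, with linear part given by (12). The product of the linear parts over a period has spectral radius less than one. Hence there is a periodic sequence of norms in which each of them is a strict contraction. Take for $U_k$ small balls of equal radius in these norms. Persistence under errors follows by compactness. Finally, the fixed point of the affine period map and its eigenvalues depend continuously on $(S,c)$. □

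**Proposition 2** *For $l=14$ there is a pair $(S,c)$ having an attracting cycle whose active sets have least period seven.*

*Proof* Indices are taken modulo 7. For $i=0,\dots,6$, set

$$\begin{aligned}(\alpha_i)&=(91,56,-20,-81,-81,-20,56),\\ (\beta_i)&=(37,20,12,0,0,12,20),\\ (\chi_i)&=(0,24,30,12,-12,-30,-24).\end{aligned}$$

We claim that there are linearly independent vectors $a_j,b_j\in\mathbf R^{14}$ with

$$\langle a_j,a_k\rangle=\alpha_{j-k},\qquad\langle b_j,b_k\rangle=\beta_{j-k},\qquad\langle b_j,a_k\rangle=\chi_{j-k}.$$

The discrete Fourier transform splits this Gram matrix into Hermitian $2\times2$ blocks with diagonal $\hat\alpha,\hat\beta$ and off-diagonal modulus $|\hat\chi|$. To within $0.01$, the values are:

| Frequency | $\hat\alpha$ | $\hat\beta$ | $\lvert\hat\chi\rvert$ |
|---|---|---|---|
| $0$ | 1 | 101 | 0 |
| $\pm2\pi/7$ | 315.69 | 56.60 | 106.44 |
| $\pm4\pi/7$ | 1.11 | 6.48 | 2.00 |
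| $\pm6\pi/7$ | 1.20 | 15.93 | 2.69 |

All blocks are positive definite, which proves the claim.

Index the constraints by $(j,\pm)$. Let $S$ be the Gram matrix of the vectors $4a_j\pm b_j$, and let $c_{(j,\pm)}=468\pm12$. Let $\bar\nu^k$ have components $1/8$ at $(k,+)$ and $(k,-)$, and zero elsewhere. Then

$$\bar\sigma^k_{(j,\pm)}=468\pm12+\langle4a_j\pm b_j,\ a_k-3a_{k-1}+2a_{k-2}\rangle.$$

For $j-k=0,\dots,6$, these numbers are

$$0,\quad284\mp30,\quad712\mp18,\quad956,\quad832\pm42,\quad444\pm54,\quad48\pm36.$$

Thus (9) holds with strict complementarity, and $\bar A_k=\{(k,+),(k,-)\}$.

In (12), identify $\delta^k$ with the vector $p_ka_k+q_kb_k$ that it represents in the basis $\{4a_j\pm b_j\}$. Taking inner products with $a_k$ and $b_k$, we obtain

$$\begin{aligned}91p_k-168p_{k-1}-40p_{k-2}+72q_{k-1}-60q_{k-2}&=0,\\ 37q_k-60q_{k-1}+24q_{k-2}-72p_{k-1}+60p_{k-2}&=0.\end{aligned}$$

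The characteristic polynomial is

$$(91z^2-168z-40)(37z^2-60z+24)+(72z-60)^2=3367z^4-11676z^3+15968z^2-10272z+2640.$$

Substituting $z=(1+s)/(1-s)$ and multiplying by $(1-s)^4$ gives

$$43923s^4+5716s^3+4106s^2+100s+27.$$

The coefficients are positive, and

$$5716\cdot4106\cdot100-27\cdot5716^2-43923\cdot100^2=1025597888>0.$$

By the Routh–Hurwitz criterion, all four roots $s$ have negative real parts. Hence all roots $z$ lie in the open unit disc. □

## 4 Theoretical analysis of SQP and LCL methods

In this section "the method" means either basic SQP or LCL with a fixed $\gamma\ge0$. For a multiplier $\bar\mu$ and a direction $\xi\ne0$, set $H=\frac{\partial^2L}{\partial x^2}(0,\bar\mu)$ and

$$I=\{i\mid\bar\mu_i>0\},\qquad J=\{j\notin I\mid G_j(0)=0,\ G_j'(0)\xi=0\}.$$

By *weakly active constraints* we mean those in $J$. Our assumptions are as follows.

**(A1)** $G_I'(0)\xi=0$, $H\xi\in\operatorname{im}(G_I'(0))^{\mathrm T}$, and $G_j'(0)\xi\le0$ whenever $G_j(0)=0$.

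**(A2)** The rows of $G_J'(0)$ lie in the row space of $G_I'(0)$, and $F=G_{I\cup J}$ is 2-regular in the direction $\xi$, that is, $\operatorname{im}F'(0)+F''(0)[\xi]\ker F'(0)=\mathbf R^{|I\cup J|}$.

**(A3)** $H$ is positive definite on $T=\{p\in\ker G_I'(0)\mid G_I''(0)[\xi,p]\in\operatorname{im}G_I'(0)\}$.

By (A1), $\bar\mu$ is critical with respect to $I$. The first part of (A2) is automatic under full degeneracy, when $G'(0)=0$.

### 4.1 Rescaling the iteration

Choose $R\subset I$ so that the rows of $C=G_R'(0)$ form a basis of the row space of $G_I'(0)$. Put $E=I\setminus R$ and $D=E\cup J$, so that $G_D'(0)=\Gamma C$ for some matrix $\Gamma$. Define

$$\tilde f=L(\cdot,\bar\mu),\qquad\tilde G_D=G_D-\Gamma G_R,\qquad\tilde G_i=G_i\quad(i\notin D).$$

Then $L(x,\mu)=\tilde f(x)+\langle\tilde\mu,\tilde G(x)\rangle$, where $\tilde\mu$ equals $\mu-\bar\mu$ except that $\tilde\mu_R=(\mu-\bar\mu)_R+\Gamma^{\mathrm T}(\mu-\bar\mu)_D$. We define $\tilde\lambda$ in the same way. Note that $\tilde f'(0)=0$, $\tilde G_D'(0)=0$ and $\tilde\mu_J=\mu_J$.

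Write $B[v]=\tilde G_D''(0)[v]$ and $B=B[\xi]$. The assumptions give three facts:

- $C\xi=0$, and $H\xi+C^{\mathrm T}\bar\pi=0$ for a unique $\bar\pi$;
- the rows of $C$ and $B$ together are linearly independent;
- $H$ is positive definite on $T=\ker C\cap\ker B_E$.

Let the columns of $Z$ be a basis of $T$, and let $g=\frac16\tilde G_D'''(0)[\xi,\xi,\xi]$. Set $a=0$ for SQP and $a=\frac14\tilde f'''(0)[\xi,\xi]$ for LCL. Let $p$ be the unique solution of $Cp=0$, $B_Ep=g_E$, $Z^{\mathrm T}(Hp-a)=0$. Define

$$S=B_JZ(Z^{\mathrm T}HZ)^{-1}Z^{\mathrm T}B_J^{\mathrm T},\qquad c=g_J-B_Jp. \tag{13}$$

The matrix $S$ is positive definite. For problem (8), with $\xi=(1,0)$, assumptions (A1)–(A3) hold and (13) returns the given pair $(S,c)$ for both methods.

With $t_k=2^{-k}t_0$, introduce the variables

$$x^k=t_kv^k,\quad\tilde\mu_R^k=t_k\pi^k,\quad\tilde\mu_D^k=\eta^k,\quad u_D^{k+1}=\tfrac12t_k^2w^{k+1},\quad z^k=(v^k,\pi^k,\eta^k),$$

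and put $\bar z=(\xi,\bar\pi,0)$. Suppose that $t_k$ is small, $v^k$ is near $\xi$, and $z^{k+1}$ is near $\bar z$. Then $\mu_I^{k+1}>0$, while the constraints outside $I\cup J$ have positive slacks and hence zero multipliers.

Multiply (3) and the linearization of $G_R$ by $2/t_k$, and the linearization of $\tilde G_D$ by $2/t_k^2$. Then (3), (4) become

$$Hv^{k+1}+C^{\mathrm T}\pi^{k+1}+2B[v^k]^{\mathrm T}\eta^{k+1}+(\tilde G''(0)[v^{k+1}-2v^k])^{\mathrm T}\tilde\lambda^k=t_k\tilde\varphi_1, \tag{14}$$

$$Cv^{k+1}=t_k\tilde\varphi_2,\qquad B[v^k](v^{k+1}-v^k)+w^{k+1}=t_k\tilde\varphi_3, \tag{15}$$

$$w_E^{k+1}=0,\qquad0\le\eta_J^{k+1}\perp w_J^{k+1}\ge0. \tag{16}$$

By Taylor's formula, the $\tilde\varphi_i$ are smooth functions of $(t_k,v^k,\tilde\lambda^k,z^{k+1})$, including at $t_k=0$.

For the parameter value $(t_k,v^k,\tilde\lambda^k)=(0,\xi,0)$, this system has the solution $\bar z$. Its linearization there is the optimality system of a quadratic program with Hessian $H$, equality constraint rows $C,B_E$, and inequality constraint rows $B_J$. The rows are independent and $H$ is positive definite on $T$. So for every right-hand side there is a unique primal-dual solution, and it is piecewise affine and Lipschitz in that right-hand side.

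Theorem 1 therefore provides a unique solution $z^{k+1}$ near $\bar z$. It is Lipschitz in the parameters and in additive perturbations of (14), (15). We call it the *local solution*.

After the first step, as long as the $v^k$ remain bounded, we have

$$\tilde\lambda^k=(t_k\pi^k,\eta^k,0)+O(t_k^2), \tag{17}$$

with the blocks ordered as $R$, $D$, and the rest. Under (17), relations (14), (15) take the form

$$\begin{aligned}Hv^{k+1}+C^{\mathrm T}\pi^{k+1}+2B[v^k]^{\mathrm T}\eta^{k+1}+B[v^{k+1}-2v^k]^{\mathrm T}\eta^k&=t_k\varphi_1+O(t_k^2),\\ Cv^{k+1}&=t_k\varphi_2+O(t_k^2),\\ B[v^k](v^{k+1}-v^k)+w^{k+1}&=t_k\varphi_3+O(t_k^2),\end{aligned} \tag{18}$$

where $\varphi=\varphi(z^k,z^{k+1})$ is smooth and

$$\varphi(\bar z,\bar z)=(-a,0,g). \tag{19}$$

To check (19), take $x=t\xi$ and $s=-t\xi/2$. In the rescaled equation (3), the gradient contributes the first-order term $t\big(\tilde f'''(0)[\xi,\xi]+(G_R''(0)[\xi])^{\mathrm T}\bar\pi\big)$. The Hessian contributes its negative, and $2\theta/t$ contributes $ta$. In the linearized constraints the quadratic terms cancel, and for $\tilde G_D$ the cubic term is $(\frac16-\frac14)t^3\tilde G_D'''(0)[\xi,\xi,\xi]=-t^3g/2$.

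Write $\Delta z^k=z^{k+1}-z^k$, and similarly for the components. For $\hat z$ near $\bar z$, put

$$\delta_k(\hat z)=t_k+\sum_{i=k-1}^{k+1}\|z^i-\hat z\|,\qquad\varepsilon_k(\hat z)=\delta_k(\hat z)\big(t_k+\|\Delta z^k\|+\|\Delta z^{k-1}\|\big).$$

**Lemma 2** *Suppose that (14)–(17) hold at steps $k-1$ and $k$.*

(a) *There are smooth functions $S(\hat z)$ and $c(\hat z)$, equal to (13) at $\bar z$, such that for small $\delta_k(\hat z)$, uniformly in $\hat z$ near $\bar z$,*

$$w_J^{k+1}=S(\hat z)(2\Delta\eta_J^k-\Delta\eta_J^{k-1})+t_kc(\hat z)+O(\varepsilon_k(\hat z)). \tag{20}$$

(b) *For each $q\in(1/2,1)$ there are a norm $\|\cdot\|_*$ and a constant $K$ such that, whenever $\delta_k(\bar z)$ is small enough,*

$$\|\Delta z^k\|_*\le q\|\Delta z^{k-1}\|_*+Kt_k. \tag{21}$$

*Proof* Let $\hat z=(\hat v,\hat\pi,\hat\eta)$. Define $\hat B=B[\hat v]$, $\hat Hv=Hv+B[v]^{\mathrm T}\hat\eta$ and $\zeta^k=2\Delta\eta^k-\Delta\eta^{k-1}$. Subtract the first two equations of (18) at step $k-1$ from those at step $k$, and keep the third at step $k$. Expanding about $(\hat z,\hat z)$, and noting that the terms in $\Delta v^{k-1}$ cancel, we get

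$$\begin{aligned}\hat H\Delta v^k+C^{\mathrm T}\Delta\pi^k+\hat B^{\mathrm T}\zeta^k&=-t_k\varphi_1(\hat z,\hat z)+O(\varepsilon_k),\\ C\Delta v^k&=-t_k\varphi_2(\hat z,\hat z)+O(\varepsilon_k),\\ \hat B\Delta v^k+w^{k+1}&=t_k\varphi_3(\hat z,\hat z)+O(\varepsilon_k).\end{aligned}$$

Given $\zeta_J^k$, the first two equations and the $E$-part of the third form a nonsingular linear system for $(\Delta v^k,\Delta\pi^k,\zeta_E^k)$. Consequently,

$$\|\Delta v^k\|+\|\Delta\pi^k\|+\|\zeta_E^k\|=O(\|\zeta_J^k\|+t_k+\varepsilon_k). \tag{22}$$

Substitution into the $J$-part of the third equation gives (20). For $\hat z=\bar z$, (19) yields

$$\Delta v^k=-Z(Z^{\mathrm T}HZ)^{-1}Z^{\mathrm T}B_J^{\mathrm T}\zeta_J^k+t_kp+O(\varepsilon_k),$$

so the coefficients are those in (13). This proves (a).

For (b), take $\hat z=\bar z$ and set

$$\alpha_k=\langle S\Delta\eta_J^k,\Delta\eta_J^k\rangle^{1/2},\qquad\beta_k=\|\Delta v^k\|+\|\Delta\pi^k\|+\|\Delta\eta_E^k\|.$$

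Whatever the active sets are, (16) implies

$$\langle w_J^{k+1},\Delta\eta_J^k\rangle=-\langle w_J^{k+1},\eta_J^k\rangle\le0.$$

Taking the inner product of (20) with $\Delta\eta_J^k$ therefore gives $\alpha_k\le\frac12\alpha_{k-1}+O(t_k+\varepsilon_k)$. Then (22) gives $\beta_k\le\frac12\beta_{k-1}+K_1\alpha_{k-1}+O(t_k+\varepsilon_k)$ for some constant $K_1$.

Choose $\kappa>0$ with $\frac12+\kappa K_1<q$, and define the norm by $\|\Delta z^k\|_*=\alpha_k+\kappa\beta_k$. For small $\delta_k$ the term $\varepsilon_k$ can be absorbed, and (21) follows. □

### 4.2 Attraction

**Theorem 2** *Assume (A1)–(A3). Let $x^0=t_0v^0$, and let $t_0>0$, $\|v^0-\xi\|$ and $\|\lambda^0-\bar\mu\|$ be small enough. Then the local solution exists at every step, and for the resulting sequence*

$$2^kx^k\to\xi^*\ne0,\qquad\mu^k\to\mu^*.$$

*Here $\mu^*$ is a multiplier and $(\mu^*,\xi^*)$ satisfies (A1)–(A3). In particular, $\mu^*$ is critical with respect to its support, and $\|x^{k+1}\|/\|x^k\|\to1/2$.*

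*Proof* Let $\varrho=t_0+\|v^0-\xi\|+\|\lambda^0-\bar\mu\|$, and fix $q=2/3$. The points $z^1,z^2$ exist and lie within $O(\varrho)$ of $\bar z$.

Suppose that $z^1,\dots,z^k$ exist and that (21) holds at steps $2,\dots,k-1$. Summing these inequalities shows that all these points lie within $K_2\varrho$ of $\bar z$, with $K_2$ independent of $k$. Hence the local solution $z^{k+1}$ exists, and $\delta_k(\bar z)=O(\varrho)$ uniformly in $k$. For small $\varrho$, Lemma 2 gives (21) at step $k$, completing the induction.

By (21), $z^k$ converges to some $z^*=(v^*,\pi^*,\eta^*)=\bar z+O(\varrho)$. Thus $\tilde\mu^k\to(0,\eta^*,0)$, and the corresponding $\mu^*$ satisfies (2). Passing to the limit in (18) gives

$$Cv^*=0,\qquad\frac{\partial^2L}{\partial x^2}(0,\mu^*)v^*+C^{\mathrm T}\pi^*=0.$$

Set $\xi^*=t_0v^*$. On passing from $(\bar\mu,\xi)$ to $(\mu^*,\xi^*)$, the set $I\cup J$ is unchanged and $I$ can only grow. The remaining conditions in (A1)–(A3) follow by continuity. □

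### 4.3 Behaviour of the active sets

The next two theorems apply, in particular, to every sequence from Theorem 2, with $(\mu^*,\xi^*)$ in the role of $(\bar\mu,\xi)$.

**Theorem 3** *Let a sequence generated by the method satisfy $2^kx^k\to\xi$ and $\mu^k\to\bar\mu$, where (A1)–(A3) hold. Put $\nu^k=2^k\mu_J^k$ and $\sigma^{k+1}=2\cdot8^ku_J^{k+1}$. Then*

$$0\le\nu^{k+1}\perp\sigma^{k+1}\ge0,\qquad\sigma^{k+1}=c+S(\nu^{k+1}-3\nu^k+2\nu^{k-1})+e^k, \tag{23}$$

*where $e^k\to0$ geometrically and $\nu^k=O(r^k)$ for every $r>1$. For large $k$, $I_k=I\cup A_k$, with $A_k=\{j\in J\mid\sigma^k_j=0\}$.*

*Proof* Take $t_k=2^{-k}$. By (3), $(G_R'(x^k))^{\mathrm T}\pi^{k+1}\to-H\xi$. Since $C$ has full row rank, $z^k\to\bar z$, and (14)–(17) hold for large $k$.

By (21), both $\Delta z^k$ and $z^k-\bar z$ are $O(q^k)$ for every $q\in(1/2,1)$. Hence $\nu^k=O((2q)^k)$ and $\varepsilon_k(\bar z)/t_k=O((2q^2)^k)$. It remains to divide (20) by $t_k$ and use

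$$2\Delta\eta_J^k-\Delta\eta_J^{k-1}=t_k(\nu^{k+1}-3\nu^k+2\nu^{k-1}).\qquad\square$$

Call $(S,c)$ *nondegenerate* if, for every proper subset $A\subset J$ (including the empty set) with complement $A'$, the vector $c_{A'}-S_{A'A}S_{AA}^{-1}c_A$ has no zero component. For a given $S$, this excludes finitely many hyperplanes of vectors $c$.

**Theorem 4** *In the setting of Theorem 3, let $(S,c)$ be nondegenerate.*

(a) *If $|J|=1$, then $c>0$ and the active sets stabilize.*

(b) *If the active sets are eventually periodic with a period $N\le6$, then they stabilize.*

*Proof* (a) Put $y_k=S(\nu^k-\nu^{k-1})$. By (23), $y_k\le(c+e^k+y_{k+1})/2$. Iterating this inequality and using $y_k=o(2^k)$, we get $y_k\le c+o(1)$. If $c<0$, then $\nu^k\to-\infty$, which is impossible. So $c>0$.

If $\sigma^k>0$ for some sufficiently large $k$, then $\nu^k=0$, and (23) gives $\sigma^{k+1}\ge c+e^k>0$. The constraint then remains inactive forever. Otherwise it is active for all large $k$.

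(b) Let $A$ be the set of indices belonging to $A_k$ for all large $k$. If $A=J$, there is nothing to prove. Otherwise use $\sigma_A^k=0$ to eliminate the $A$-components from (23). We obtain a recursion of the same form, with a positive definite Schur complement as its matrix and a constant term with no zero component.

We may thus assume that $c$ has no zero component and that every index is inactive at least once per period. We must show that $A_k$ is eventually empty.

Let periodicity hold from $k_0$ on. For $\omega\in(0,1)$ and a residue $r$ modulo $N$, define

$$\nu_r(\omega)=\sum_{k\ge k_0,\ k\equiv r}\omega^k\nu^k,$$

and define $\sigma_r(\omega)$ similarly. These series converge by Theorem 3. As $\omega\to1$,

$$\sigma_r(\omega)=\frac c{N(1-\omega)}+S\big(\nu_r(\omega)-3\omega\nu_{r-1}(\omega)+2\omega^2\nu_{r-2}(\omega)\big)+O(1).$$

Divide by $\frac1{N(1-\omega)}+\sum_r\|\nu_r(\omega)\|$ and pass to the limit along a subsequence. This yields $\alpha\ge0$ and nonnegative vectors $\hat\nu_r,\hat\sigma_r$ with

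$$\alpha+\sum_r\|\hat\nu_r\|=1,\qquad\hat\sigma_r=\alpha c+S(\hat\nu_r-3\hat\nu_{r-1}+2\hat\nu_{r-2}). \tag{24}$$

Moreover, $\hat\sigma_r$ vanishes on the active set of residue $r$, and $\hat\nu_r$ vanishes off it.

Expand $\hat\nu_r=\sum_\vartheta b_\vartheta e^{\mathrm i\vartheta r}$, where $\vartheta$ runs over the multiples of $2\pi/N$ modulo $2\pi$. By complementarity, (24) and Parseval's identity,

$$0\le\sum_r\langle\hat\nu_{r-1}-\hat\nu_r,\hat\sigma_r\rangle=2N\sum_\vartheta(1-\cos\vartheta)(2\cos\vartheta-1)\,b_\vartheta^*Sb_\vartheta.$$

For $N\le6$, every nonzero frequency has $\cos\vartheta\le1/2$. Hence $b_\vartheta=0$ for $\vartheta\ne0$, except possibly when $N=6$ and $\vartheta=\pm\pi/3$.

In this last case, every component of $\hat\nu_r$ and $\hat\sigma_r$ is a trigonometric polynomial of degree at most one in $\pi r/3$. So it either vanishes identically or vanishes at no more than two residues. By complementarity, for each $j$ one of the two $j$th components vanishes identically. The Fourier coefficients of $\hat\nu$ and $\hat\sigma$ at $\pi/3$ are therefore orthogonal:

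$$(1-e^{-\mathrm i\pi/3})(1-2e^{-\mathrm i\pi/3})\,b_{\pi/3}^*Sb_{\pi/3}=0.$$

Thus $b_{\pm\pi/3}=0$ as well.

In all cases $\hat\nu_r$ is independent of $r$. Each of its components vanishes at some residue, so $\hat\nu_r=0$. By (24), $\alpha=1$ and $\hat\sigma_r=c$. Since $c$ has no zero component, the active set of every residue is empty. □

Example 1 has a nondegenerate pair $(S,c)$, so part (a) does not extend to $|J|=2$. We now show that part (b) is sharp too.

**Theorem 5** *Assume (A1)–(A3), and let the pair (13) have an attracting cycle with active sets $\bar A_k$. Then there is an open set of starting points $(x^0,\lambda^0)$, having $(0,\bar\mu)$ in its closure, for which the conclusions of Theorem 2 hold and $I_k=I\cup\bar A_k$ for all $k\ge2$.*

*Proof* We first place the iteration near the cycle. Set $X^0=(0,\bar\nu^0)$ and $X^1=(X_E^1,\bar\nu^1)$, with blocks $E$ and $J$. Find $V^1,\Pi^1,X_E^1$ from the nonsingular system

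$$\tfrac12(HV^1+C^{\mathrm T}\Pi^1)+B^{\mathrm T}(X^1-X^0)=-a,\qquad CV^1=0,\qquad B_EV^1=0.$$

Since $B$ is onto, there is $V^0$ with $B(\frac12V^1-V^0)+(0,\bar\sigma^1)=g$.

For small $t_0$, consider all starting points satisfying

$$\|v^0-\xi-t_0V^0\|<t_0^2,\qquad\|\tilde\lambda^0-t_0(\bar\pi,X^0,0)\|<t_0^2.$$

With $z^0=(v^0,\bar\pi,t_0X^0)$, relation (17) holds already at $k=0$. By (18) and (19), the point $\bar z+t_1(V^1,\Pi^1,X^1)$, with slack $t_0(0,\bar\sigma^1)$, satisfies (14), (15) up to $O(t_0^2)$. It satisfies (16) exactly. The local solution $z^1$ therefore differs from it by $O(t_0^2)$.

For $\nu^k=\eta_J^k/t_k$ we thus have $(\nu^0,\nu^1)=(\bar\nu^0,\bar\nu^1)+O(t_0)$. This pair lies in the set $U_1$ of Lemma 1.

Theorem 2 applies, and (21) holds from $k=1$ on, with $q=2/3$ and $\Delta z^0=O(t_0)$. Hence $z^*=\bar z+O(t_0)$, and both $\Delta z^k$ and $z^k-z^*$ are $O(t_0q^k)$. It follows that

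$$\varepsilon_k(z^*)/t_k=O(t_0(8/9)^k),\qquad S(z^*)=S+O(t_0),\qquad c(z^*)=c+O(t_0).$$

Now (20) with $\hat z=z^*$ gives (23) for all $k\ge1$, with $\sigma^{k+1}=w_J^{k+1}/t_k$ and

$$e^k=O\big(t_0(1+\|\nu^{k-1}\|+\|\nu^k\|+\|\nu^{k+1}\|)\big).$$

The solution of (9) is Lipschitz in $c$. So if $(\nu^{k-1},\nu^k)\in U_k$ and $t_0$ is small, then $\nu^{k+1}$ is bounded and $e^k=O(t_0)$, uniformly in $k$. Lemma 1 and induction finish the proof. □

**Corollary 1** *There is a problem (1) with $n=m=16$ whose solution $0$ satisfies the Mangasarian–Fromovitz constraint qualification, and the second-order sufficient condition for some multiplier, and which has the following property. For SQP, and for LCL with any fixed $\gamma\ge0$, there is a nonempty open set of starting points from which the primal-dual sequence of local solutions converges while the active sets cycle with least period seven.*

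*The same is true of every smooth problem whose data have the same values and first derivatives at $0$, and sufficiently close second and third derivatives at $0$.*

*Proof* Take $(S,c)$ from Proposition 2. By Lemma 1, we may also perturb $c$ to make the pair nondegenerate. With $f$ and $G$ from (8), consider

$$\text{minimize } f(x)+2\omega\quad\text{subject to } -\omega\le0,\qquad G_i(x)-\omega\le0,\quad i=0,\dots,14.$$

All constraint gradients at $0$ equal $(0,-1)$, so the constraint qualification holds. The second-order sufficient condition holds for the multiplier $(0,2,0,\dots,0)$.

For $\bar\mu=(1,1,0,\dots,0)$ and $\xi=(1,0,\dots,0)$, let $R$ consist of the first constraint. Then $\tilde f=\frac12\langle S^{-1}y,y\rangle$ and $\tilde G_D=G$. Thus (A1)–(A3) hold, (13) gives $(S,c)$, and Theorem 5 applies.

For perturbed data, consider the equations

$$Hv+B_E[v]^{\mathrm T}\eta_E+C^{\mathrm T}\pi=0,\qquad Cv=0,\qquad B_E(v-\xi)=0$$

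in $(v,\pi,\eta_E)$. For the original data they have the solution $(\xi,\bar\pi,0)$, with nonsingular Jacobian. The classical implicit function theorem gives a nearby multiplier and direction satisfying (A1), with the same $I$ and $J$. Conditions (A2), (A3) and second-order sufficiency persist, and the pair (13) changes only slightly. Lemma 1 and Theorem 5 apply again. □

## 5 Extensions to stabilized and quasi-Newton SQP

The stabilization assumption is made in [8] for these two methods as well. We test it on the model problem, writing $A_k=I_k\cap J$. Denote the residual of the optimality system by

$$\operatorname{res}(x,\mu)=\Big\|\Big(\frac{\partial L}{\partial x}(x,\mu),\ \min\{\mu,-G(x)\}\Big)\Big\|.$$

**Theorem 6** *In each of the following cases there is a nonempty open set of initial data for problem (8) from which all subproblems are strictly convex, $(x^k,\mu^k)\to(0,\bar\mu)$, and the active sets behave as stated.*

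(a) *Let $(S,c)$ have an attracting cycle, let $K>0$, and use the data $(\beta S,\beta c)$ with $\beta$ large enough. For stabilized SQP with any $0<\rho_k\le K\operatorname{res}(x^k,\mu^k)$, we have $A_k=\bar A_k$ for $k\ge1$.*

(b) *Let $(S,c)$ have an attracting cycle. For BFGS SQP, we have $A_k=\bar A_k$ for $k\ge1$.*

(c) *Let $l=1$ and $S=c=1$. For BFGS SQP, $A_k$ is empty for all odd $k$ and nonempty for infinitely many even $k$.*

*In (b) and (c), the initial data are $(x^0,W_0)$, and Powell's damping is never triggered.*

*Proof* By (11), the SQP map $(Y^k,\nu^k)\mapsto(Y^{k+1},\nu^{k+1})$ is linearly conjugate to $\Phi$. We regard the sets $U_k$ of Lemma 1 as sets of such pairs. We omit the index $k$ and mark the next iterate by $+$.

(a) Use (10), but with $y=\beta\tau^2Y$. Let $(Y,\nu)\in U_k$, $\nu\ge0$ and $h\in[1/2,2]$. For small $\tau$, the Hessian is positive definite. Also,

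$$\frac{\partial L}{\partial x}=\tau^2(h+O(\tau),\ S^{-1}Y+\nu),\qquad G=(\tau^2/2,\ O(\tau^3)).$$

Thus $\hat\rho=\rho_k/\tau^2$ is bounded by a constant independent of $\beta$, once $\tau$ is small enough (depending on $\beta$).

Write the unknowns as $\tau^+=\kappa\tau$, $y^+=\beta\tau^2Y'/4$ and $\mu^+=(1+\tau h'/2,\tau\nu'/2)$. Put $u_J^+=\beta\tau^3\sigma^+/2$. With $u_0^+=0$, equations (3) and (7) become

$$\kappa=\tfrac12+\tau\hat\rho(\tfrac12h'-h),\qquad\tfrac12h'+(\kappa-1)h=O(\tau),\qquad\tfrac14S^{-1}Y'+\tfrac12\nu'+(\kappa-1)\nu=0,$$

$$\sigma^+=-\tfrac12Y'-2c-2(\kappa-1)(Y+3c)+\frac{\hat\rho}\beta(\nu'-2\nu).$$

Prescribe the active set $\bar A_{k+1}$. This is then a linear system. For $\tau=0$ and $1/\beta=0$ it is nonsingular and reduces to (11).

Choose $\beta$ large and then $\tau_0$ small. The solution keeps the strict signs from Lemma 1, so it solves the subproblem. Moreover,

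$$\kappa=\tfrac12+O(\tau),\qquad h^+=\frac{h'}{2\kappa}=h+O(\tau),\qquad(Y^+,\nu^+)=\Big(\frac{Y'}{4\kappa^2},\frac{\nu'}{2\kappa}\Big)\in U_{k+1}.$$

Start with $h_0$ near $1$ and $(Y^0,\nu^0)\in\operatorname{int}U_0$, $\nu^0>0$. Since $\sum_k\tau_k=O(\tau_0)$, the assertion follows by induction.

(b) Write

$$W=\begin{pmatrix}\tau\omega&\tau b^{\mathrm T}\\ \tau b&M\end{pmatrix},$$

and let $(Y,b,\omega,M)$ range over a compact set on which $\omega>0$ and $M$ is positive definite. For small $\tau$, $W$ is positive definite.

Seek the step as $s=(-\tau/2,\tau^2Q)$. The $y$-part of stationarity and the linearized constraints give

$$S^{-1}Y+\tfrac12(\nu^+-b)+MQ=0,\qquad\sigma^+=c-Y-2Q,\qquad Y^+=4(Y+Q). \tag{25}$$

With complementarity, this is a linear complementarity problem for $\nu^+$ with matrix $M^{-1}$. It has a unique bounded solution, Lipschitz in the data. The $\tau$-part of stationarity gives $h^+=\omega+O(\tau)$. Hence $\mu_0^+>0$, and we have found the solution of the subproblem.

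The vector $r$ in (6) has components $-\tau^2\omega/4+O(\tau^3)$ and $\tau^2(S^{-1}Q-\nu^+/4)$. Therefore

$$\langle r,s\rangle=\tfrac18\tau^3\omega+O(\tau^4),\qquad\langle Ws,s\rangle=\tfrac14\tau^3\omega+O(\tau^4),$$

and damping is not triggered. The $y$-components of $r$ and $Ws$ are $O(\tau^2)$, so (6) gives the first relation below. The other two come from $W^+s=r$:

$$M^+=M+O(\tau),\qquad b^+=\nu^++4(M^+-S^{-1})Q,\qquad\omega^+=\omega+O(\tau). \tag{26}$$

As long as $(Y^k,b^k)$ remains in a fixed bounded set, $M_k$ and $\omega_k$ stay within $O(\tau_0)$ of their initial values.

For $M=M^+=S^{-1}$, the map $(Y,b)\mapsto(Y^+,b^+)$ is exactly the SQP map. Take $M_0$ near $S^{-1}$, $\omega_0$ near $1$, $(Y^0,b^0)\in\operatorname{int}U_0$ and $\tau_0$ small. Lemma 1 and induction prove (b).

(c) First freeze $M=M^+=1/(1+\varepsilon)$ in (25), (26), with $\varepsilon$ slightly larger than $1/14$. Put

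$$\psi_k=\frac{\nu^k-M\sigma^k}{3M-2}.$$

The constraint is active exactly when $\psi_k\ge0$, and $\psi_k$ determines $\nu^k$ and $\sigma^k$. From (25), (26),

$$\begin{aligned}(3M-2)\psi_{k+1}&=b^k-(2-M)Y^k-M,\\ (3M-2)\psi_{k+2}&=\nu^{k+1}+(6-4M)\sigma^{k+1}-2Y^k+3M-6.\end{aligned}$$

Thus $(Y^k,b^k)\mapsto(\psi_{k+1},\psi_{k+2})$ is a homeomorphism of $\mathbf R^2$. Eliminating $Y$ by means of $Y^{k+1}=2(1+Y^k-\sigma^{k+1})$, we obtain

$$\psi_{k+1}=3[\psi_k]_+-2[\psi_{k-1}]_++6\varepsilon[\psi_k]_--8\varepsilon[\psi_{k-1}]_--1, \tag{27}$$

where $[\psi]_\pm=\max\{\pm\psi,0\}$. This is an instance of the border-collision normal form [12].

Let $\delta=14\varepsilon-1>0$, and write $\psi_{2j-1}=-(1+\delta p_j)/(6\varepsilon)$ and $\psi_{2j}=\delta q_j$. For bounded $(p_j,q_j)$ and small $\delta$, the odd terms are negative, and (27) becomes

$$p_{j+1}=8\varepsilon p_j-18\varepsilon[q_j]_+-36\varepsilon^2[q_j]_-+1,\qquad q_{j+1}=p_{j+1}-2[q_j]_+-8\varepsilon[q_j]_-.$$

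At $\varepsilon=1/14$, this map sends the box $[-9,3]\times[-21,3]$ into $[-8,19/7]\times[-20,19/7]$. It also increases $4p+3q$ by exactly $7$ whenever $q\le0$. Fix $\varepsilon>1/14$ so close to $1/14$ that the box is still mapped into its interior and the increase on the box exceeds $6$.

Now let $M_k$ vary according to (26). Take $M_0$ close to the frozen value, $\omega_0$ near $1$, $\tau_0$ small, and $(Y^0,b^0)$ in the interior of the compact set corresponding to the box. By induction, every second iterate stays in this set. Hence the primal-dual sequence converges, and (27) holds with errors as small as we wish.

In particular, the odd terms $\psi_{2j-1}$ are negative, the pairs $(p_j,q_j)$ are bounded, and $4p_j+3q_j$ increases by more than $5$ whenever $q_j\le0$. So $q_j>0$ for infinitely many $j$. □

## 6 Concluding remarks

Under (A1)–(A3), attraction of SQP and LCL to critical multipliers does extend to inequality constraints, as expected in [8]. It cannot always be explained by a fixed equality-constrained problem, because the active sets may change forever while the multipliers converge.

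All results above concern full steps and exactly solved subproblems, and we make no claim about particular codes such as MINOS or SNOPT. For SQP with quadratic constraints, (13) gives $c=0$, so Theorem 4 does not apply when $J\ne\emptyset$, although Theorems 2 and 3 do. We also do not know the least number of weakly active constraints that permits a nonconstant attracting cycle. Theorems 4 and 5 and Proposition 2 place it between 2 and 14.
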